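# Posterior Rates and Limit Laws under Incomplete Information: Convex Constraints on a Finite Sample Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $n$ trials with $m+1$ possible outcomes are reported only by the statement that their empirical distribution lies in a convex body $\Lambda$. Both $\Lambda$ and the support of the prior are compact subsets of the open simplex. Ben-Tal, Brown and Smith showed that the posterior concentrates at the point of the support nearest to $\Lambda$ in relative entropy, if that point is unique. We determine the speed and the shape of this concentration.

For a prior density bounded above and below on a convex body, the excess relative entropy is $O(m/n)$, with no assumption of smoothness or uniqueness. This order is optimal, and the constant is independent of $m$ under uniform bounds on the bodies and the density. For such priors and fixed $m$ we find the exact order of the posterior spread in every direction. For fixed $m$, any prior and a unique minimizer, we identify the posterior up to $o(1)$ in total variation. Finally, take disjoint smooth convex bodies with a nondegenerate minimum, with $\Lambda$ curved there, and a positive continuous prior density. The posterior is then asymptotically normal along the boundary if and only if the optimal log likelihood ratios do not lie in an arithmetic progression.

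## 1. Introduction

A decision maker is often given a summary of a sample instead of the sample. The summary places the empirical distribution in a set $\Lambda$, and this set may lie far from the support $\Omega$ of the prior. Bayes' rule still applies, but it now conditions on an exponentially rare event.

Ben-Tal, Brown and Smith [1] found the long run outcome on a finite sample space. Under uniqueness assumptions, the empirical distribution and the unknown distribution converge to the pair $(\nu^*,p^*)$ that minimizes relative entropy over $\Lambda\times\Omega$. Polson and Zantedeschi [2] have recently returned to the problem. These results locate the limit of the posterior. They do not give the size or the shape of a credible set, or their dependence on the number of outcomes.

The main obstacle is that empirical distributions lie on a lattice of mesh $1/n$, while the conditional law lives in a layer of $\Lambda$ whose depth is also of order $1/n$. The likelihood is therefore not an ordinary Riemann sum. Counting empirical distributions avoids this difficulty, but it loses a power of $n$ in the likelihood and a logarithm in the rate. We use the geometry of convex bodies and lattices instead. Throughout, $\Lambda$ is a convex body, and $\Lambda$ and $\Omega$ are compact in the open simplex.

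Theorem 1 assumes that $\Omega$ is a convex body and that the prior density is bounded above and below. It bounds the posterior density at finite $n$ and gives the rate $m/n$ for the excess relative entropy. For fixed $m$ it yields matching upper and lower rates in every seminorm. Examples show that $m/n$ cannot be improved and that convexity of $\Omega$ cannot be dropped.

Theorem 2 fixes $m$, assumes a unique minimizer, and allows any prior. It gives the posterior in total variation, jointly with the law of the empirical distribution on convex sets. It contains both convergence theorems of [1]. Theorem 3 computes the resulting limit laws for regular, nondegenerate constraints, and shows that asymptotic normality can fail even when $\Lambda$ and $\Omega$ are discs.

Section 2 describes the minimization problem. Section 3 reviews earlier asymptotic results. Section 4 states and proves the new ones, and section 5 draws conclusions.

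## 2. Minimum Relative Entropy between Two Sets

Let $S=\{q\in\mathbb R^{m+1}: q_i>0,\ \sum_{i=0}^m q_i=1\}$. We use $(q_1,\dots,q_m)$ as coordinates, so volumes, gradients and scalar products refer to $\mathbb R^m$. A displacement $x\in\mathbb R^m$ is completed by $x_0=-(x_1+\dots+x_m)$, and $\|x\|_1=\sum_{i=0}^m|x_i|$. A *convex body* is a compact convex set with nonempty interior.

The relative entropy
$$I(\nu,p)=\sum_{i=0}^m\nu_i\ln(\nu_i/p_i)$$
is smooth and jointly convex on $S\times S$, and strictly convex in $\nu$. Its derivative in $\nu$ along $x$ is $\sum_{i=0}^m x_i\ln(\nu_i/p_i)$.

For compact $\Lambda,\Omega\subset S$ put
$$J(p)=\min_{\nu\in\Lambda}I(\nu,p),\qquad I^*=\min_{p\in\Omega}J(p),\qquad \Omega(\varepsilon)=\{p\in\Omega:J(p)\le I^*+\varepsilon\}.$$
The principle of minimum relative entropy updates $p$ to a point $\nu(p)$ attaining $J(p)$; its geometry is developed in [3]. If $\Lambda$ is convex, then $\nu(p)$ is unique and continuous in $p$, and $J$ is convex and continuous. We write $p^*$ for a minimizer of $J$ on $\Omega$, and $\nu^*=\nu(p^*)$. If $\Omega$ is also convex, then $\Omega(\varepsilon)$ is convex and
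$$\Omega(t\varepsilon)\subset p^*+t\,(\Omega(\varepsilon)-p^*)\qquad(t\ge1).\tag{1}$$

## 3. Known Asymptotic Properties of Minimum Relative Entropy Inference

For a known sampling distribution, conditional limit theorems leading to $\nu(p)$ were proved in [4] and [5]. For an unknown distribution and complete data, [6] showed that a misspecified posterior concentrates on relative entropy minimizers. The theorems of [1] combine the two situations. In [2], weak limits of the posterior are shown to lie on the minimizing set, and an error of order $\sqrt{(\ln n)/n}$ is obtained for prediction under a fixed sampling distribution and polyhedral constraints. The companion paper [7], which has no prior, proves a normal limit for the empirical distribution on an exactly feasible affine slice.

Sharp estimates of rare event probabilities for a fixed distribution go back to [8] in one dimension and [9] for convex sets. The influence of the shape of the set is analyzed in [10–12]. Closest to our work is Balsubramani [13, Proposition 4.6]. For a fixed distribution on a finite set and a positively curved boundary, he finds the asymptotic ratio between the probabilities of $\Lambda$ and of its tangent half-space. The ceiling function and the integrality criterion in our Theorem 3(ii) already occur in that ratio. Our Lemma 5 applies to every convex body and is uniform as the sampling distribution approaches $p^*$. This uniformity is what allows the posterior to be found.

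With complete data, normal limits under misspecification are given in [14]. Limits with a faster component across the boundary are given in [15] and, for log-concave posteriors under smooth convex constraints, by Brunel [16]. The limit in Theorem 3(i) is of this kind, and our use of convexity to control its tails is in the spirit of [16]. In our problem the likelihood is a lattice sum that need not be locally quadratic. Non-normal limits of a different origin occur in misspecified approximate Bayesian computation [17].

Several tools below are borrowed. A Gibbs density on a convex body has mean excess energy at most the dimension times the temperature [18], and Theorem 1(ii) carries this principle over to the joint law of a lattice variable and a continuous one. Comparing lattice counts with volumes by rounding is familiar from [19]. The link between lattice width and covering radius comes from [20] and [21]. Lemma 1 is a special case of a theorem in [22].

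## 4. Rates and Limit Laws of Limited Information Bayesian Inference

The unknown distribution $P$ has prior $\mathcal P$ with compact support $\Omega\subset S$. Given $P$, the $n$ trials are independent with law $P$, and $V^n$ is their empirical distribution. We write $\Pr_n$ and $\mathbb E_n$ for probability and expectation given $V^n\in\Lambda$. The posterior is the law of $P$ under $\Pr_n$. Put
$$\Lambda^n=\Lambda\cap n^{-1}\mathbb Z^m,\qquad L_n(p)=\Pr\{V^n\in\Lambda\mid P=p\},\qquad M_n(p)=\int_\Lambda e^{-nI(\nu,p)}\,d\nu .$$
For $\nu\in\Lambda^n$, Stirling's formula gives
$$\Pr\{V^n=\nu\mid P=p\}=(2\pi n)^{-m/2}\Big(\prod_{i=0}^m\nu_i\Big)^{-1/2}e^{-nI(\nu,p)+\epsilon},\qquad|\epsilon|\le\sum_{i=0}^m\frac1{12n\nu_i}.\tag{2}$$

In [1] the sets are closed, which we read as compact, $\Lambda$ is the closure of its interior, and $\nu(p)$ is unique for all $p\in S$. The first lemma shows that these assumptions already make $\Lambda$ a convex body.

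**Lemma 1** ([22]): *If $\Lambda\subset S$ is compact and $\nu(p)$ is unique for every $p\in S$, then $\Lambda$ is convex.*

*Proof.* Let $\phi(\nu)=\sum_i\nu_i\ln\nu_i$. Up to additive constants, the functions $I(\cdot,p)$ are exactly the functions $\phi(\nu)-\theta\cdot\nu$ with $\theta\in\mathbb R^m$. For $q$ in the convex hull of $\Lambda$, let $\bar\phi(q)$ be the least value of $\sum_l w_l\phi(\nu^l)$ over convex combinations $q=\sum_l w_l\nu^l$ of points of $\Lambda$. The minimum exists by Carathéodory's theorem and compactness, and $\bar\phi$ is convex.

If $q$ is in the relative interior of the hull, $\bar\phi$ has a subgradient $\theta$ at $q$. Then $\phi(\nu)-\theta\cdot\nu\ge\bar\phi(q)-\theta\cdot q$ on $\Lambda$. Averaging shows that equality holds at each $\nu^l$ of positive weight in an optimal combination. By uniqueness these points coincide, so $q\in\Lambda$. Now take closures. ∎

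To follow the dependence on $m$, fix $b\ge2$, $0<\rho\le1$ and $\kappa\ge0$, and let $U=\{x:|x_i|\le1,\ i=0,\dots,m\}$. Consider the following conditions.

* **(A1)** $\Lambda$ is a convex body containing a translate of $\frac{\rho}{m+1}U$.
* **(A2)** Every $q\in\Lambda\cup\Omega$ satisfies $1/b\le(m+1)q_i\le b$ for all $i$.
* **(A3)** $\Omega$ is a convex body, and $\mathcal P$ has a density $\pi$ with $\sup_\Omega\pi\le e^{\kappa m}\inf_\Omega\pi$.

For fixed $m$, any two convex bodies in $S$ and any density bounded between positive constants satisfy them. Through Corollary 1, $C$ and the constants in $O(m)$ depend only on $b,\rho,\kappa$.

The next lemma compares the lattice sum with an integral, without losing any power of $n$.

**Lemma 2:** *Assume (A1), (A2) and $n\ge2(m+1)/\rho$. For $p\in\Omega$ and $0<\omega\le1$,*
$$\sum_{\nu\in\Lambda^n}e^{-\omega nI(\nu,p)}=e^{O(m)}\,n^m\int_\Lambda e^{-\omega nI(\nu,p)}\,d\nu .\tag{3}$$
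*Moreover, with $\gamma=(2\pi n)^{-m/2}(m+1)^{(m+1)/2}$ and $\nu\in\Lambda^n$,*
$$\Pr\{V^n=\nu\mid P=p\}=e^{O(m)}\gamma\,e^{-nI(\nu,p)},\qquad L_n(p)=e^{O(m)}\gamma\,n^mM_n(p).\tag{4}$$

*Proof.* Let $\bar\nu+\frac\rho{m+1}U\subset\Lambda$. Put $\tau=(m+1)/(\rho n)\le1/2$ and $H(\nu)=(1-\tau)\nu+\tau\bar\nu$. By convexity, $H(\nu)+U/n\subset\Lambda$ for $\nu\in\Lambda$. Since $|\ln(\nu_i/p_i)|\le2\ln b$ on $\Lambda$, every $x\in U$ satisfies
$$n\,|I(H(\nu)+x/n,p)-I(\nu,p)|\le2\ln b\,(2n\tau+m+1)=O(m).\tag{5}$$
The cell $T=\{x:0\le x_1+\dots+x_i<1,\ i=1,\dots,m\}$ has volume one and lies in $U$, and its integer translates tile $\mathbb R^m$.

Each point $H(\nu)$ with $\nu\in\Lambda$ lies in one cell $z+T/n$ with $z\in n^{-1}\mathbb Z^m$. Then $z\in H(\nu)+U/n$, so $z\in\Lambda^n$ and $nI(z,p)=nI(\nu,p)+O(m)$ by (5). The points $\nu$ leading to a given $z$ have volume at most $2^mn^{-m}$. This proves the lower bound in (3).

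Conversely, the sets $H(z)+(1-\tau)T/n$ with $z\in\Lambda^n$ are disjoint subsets of $\Lambda$, each of volume at least $2^{-m}n^{-m}$. Applying (5) on each proves the upper bound.

Finally, (4) follows from (2), (3) and (A2), because $n\nu_i\ge1$. ∎

Lemma 2 makes the joint convexity of $I$ available. This gives the first main result, which needs no smoothness and no uniqueness.

**Theorem 1 (Rate of Convergence of the Posterior):** *Assume (A1)–(A3) and $n\ge2(m+1)/\rho$. There is $C=C(b,\rho,\kappa)$ with the following properties.*

*(i) The posterior density satisfies*
$$\pi_n(p)\le\frac{e^{Cm}}{\operatorname{vol}\Omega(m/n)}\;e^{-n(J(p)-I^*)/2}\qquad(p\in\Omega).$$

*(ii) For all $t\ge0$,*
$$\Pr\nolimits_n\Big\{I(V^n,P)>I^*+\frac{Cm+2t}{n}\Big\}\le e^{-t}.$$
*The same bound holds for $J(P)$, since $J(P)\le I(V^n,P)$.*

*Proof.* (i) By (4) and (A3), $\pi_n(p)\le e^{O(m)}M_n(p)/\int_\Omega M_n$. Fix $p\in\Omega$ and $p'\in\Omega(m/n)$. The map $\nu\mapsto(\nu+\nu(p'))/2$ sends $\Lambda$ into itself with Jacobian $2^{-m}$. Joint convexity, followed by $I(\nu,p)\ge J(p)$, gives
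$$M_n\Big(\frac{p+p'}2\Big)\ge2^{-m}e^{-nJ(p')/2}\int_\Lambda e^{-nI(\nu,p)/2}d\nu\ge2^{-m}e^{-m/2}\,e^{n(J(p)-I^*)/2}M_n(p).$$
Integrate over $p'$. The midpoints lie in $\Omega$, so
$$\int_\Omega M_n\ge4^{-m}e^{-m/2}\operatorname{vol}\Omega(m/n)\;e^{n(J(p)-I^*)/2}M_n(p).$$

(ii) Let $\Phi=I-I^*$ on $\Lambda\times\Omega$ and $z^*=(\nu^*,p^*)$. The map $z\mapsto(z+z^*)/2$ sends $\Lambda\times\Omega$ into itself with Jacobian $4^{-m}$, and $\Phi((z+z^*)/2)\le\Phi(z)/2$. Hence $\int e^{-n\Phi}\ge4^{-m}\int e^{-n\Phi/2}$. Lemma 2, with $\omega=1/2$ and $\omega=1$, and (A3) now give
$$\mathbb E_n\,e^{n\Phi(V^n,P)/2}=e^{O(m)}\frac{\int e^{-n\Phi/2}}{\int e^{-n\Phi}}\le e^{O(m)}.$$
Apply Markov's inequality. ∎

A bound on a density also limits how far it can concentrate. Theorem 1 therefore supplies its own lower bounds.

**Corollary 1 (Exactness of the Rate):** *Assume the hypotheses of Theorem 1.*

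*(a) Let $\delta_n$ be the diameter of $\Omega(m/n)$ in any seminorm $\|\cdot\|$. For every minimizer $p^*$ and every $q\in S$,*
$$\mathbb E_n\|P-p^*\|\le C\delta_n,\qquad \Pr\nolimits_n\{\|P-q\|\ge c\,\delta_n\}\ge\tfrac12,$$
*where $c>0$ depends only on $m,b,\rho,\kappa$.*

*(b) If $\Omega$ also contains a translate of $\frac\rho{m+1}U$, then $\Pr_n\{\|P-q\|_1\le\delta\}\le(C\delta n/m)^m$ for all $q\in S$ and $\delta>0$.*

*Proof.* (a) By (1), $\|P-p^*\|\le\delta_n\max\{1,n(J(P)-I^*)/m\}$. Theorem 1(ii) then gives the first bound.

For the second, assume $\delta_n>0$. By (1) and Theorem 1(ii), there is $t=t(b,\rho,\kappa)$ such that $W=p^*+t(\Omega(m/n)-p^*)$ has posterior mass at least $3/4$. Choose a linear functional $\ell$ with $|\ell|\le\|\cdot\|$ whose range on $\Omega(m/n)$ has length $\delta_n$. The body $W$ contains the two cones joining any section $\{\ell=\text{const}\}$ to points where $\ell$ is extreme. So $\ell$ has density at most $m/(t\delta_n)$ under the uniform law on $W$. By Theorem 1(i), the set $W\cap\{|\ell(p-q)|<c\delta_n\}$ has posterior mass at most $2cm\,t^{m-1}e^{Cm}$. Choose $c$ to make this $1/4$.

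(b) We have $0\le I\le2\ln b$ on $\Lambda\times\Omega$. Hence $\Omega(m/n)\supset p^*+s(\Omega-p^*)$ with $s=m/(2n\ln b)\le1$, and $\operatorname{vol}\Omega(m/n)\ge(s\rho/(m+1))^m$. An $\ell_1$ ball of radius $\delta$ has volume at most $(2\delta)^m/m!\le(2e\delta/m)^m$. Apply Theorem 1(i). ∎

Thus, for a fixed problem satisfying (A1)–(A3), the posterior spread in each direction has the order of the width of $\Omega(m/n)$ in that direction. In particular the posterior tends to a point mass *if and only if* $p^*$ is unique. Two examples show the limits of Theorem 1.

*Example 1 (the order $m/n$ is attained).* Let $m$ be odd, and choose signs $\sigma_0,\dots,\sigma_m$ with sum zero. Let
$$\Lambda=\{q\in S:\tfrac14\le\sigma_i((m+1)q_i-1)\le\tfrac12\text{ for all }i\}.$$
Define $\Omega$ with the opposite signs, and take the uniform prior. Then $b=2$, $\rho=1/8$ and $\kappa=0$ serve for all $m$.

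Write $I=\sum_i[\nu_i\ln(\nu_i/p_i)-\nu_i+p_i]$. Each ratio $\nu_i/p_i$ is at least $5/3$ or at most $3/5$. So each term grows at rate at least $2/5$ as either argument moves away from the other. It follows that $p_i^*=(1-\sigma_i/4)/(m+1)$ and $J(p)-I^*\ge\frac25\|p-p^*\|_1$. By Theorem 1(ii) and Corollary 1(b), both $\mathbb E_n[J(P)-I^*]$ and $\mathbb E_n\|P-p^*\|_1$ lie between absolute constant multiples of $m/n$ for $n\ge16(m+1)$.

*Example 2 (a Lipschitz support is not enough).* Let $m=2$, and let $\nu^*$ be a vertex of a convex polygon $\Lambda$. Choose $p^*$ so that $\nabla_\nu I(\nu^*,p^*)$ is interior to the cone of inner normals at $\nu^*$. For $p$ near $p^*$ we have $J(p)=I(\nu^*,p)$, and $I(\nu,p)-J(p)$ is of order $\|\nu-\nu^*\|_1$ on $\Lambda$. By (4), $L_n(p)$ is uniformly of order $n^{-1}e^{-nJ(p)}$.

Take smooth coordinates $(w,v)$ centered at $p^*$ with $v=J-J(p^*)$. Fix a small $\delta$, and let $0<h_1<\delta^2/4$ and $h_{l+1}=h_l^4$. Put $\psi(w)=|w|$, except that $\psi=h_l$ for $h_l\le|w|\le\sqrt{h_l}$, with linear interpolation for $\sqrt{h_l}\le|w|\le2\sqrt{h_l}$. Take the uniform prior on $\Omega=\{\psi(w)\le v\le\delta\}$. The boundary is Lipschitz and $p^*$ is the unique minimizer.

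For $n=\lfloor\ln(1/h_l)/(4h_l)\rfloor$, the integral of $e^{-nv}$ over $\Omega\cap\{v<h_l\}$ is $O(h_l/n)$. Above the $l$th flat piece it is at least a constant times $h_l^{3/4}/n$. Along this subsequence, therefore, $J(P)-I^*\ge h_l\sim(\ln n)/(4n)$ with posterior probability tending to one.

We now turn from the size of the posterior to its shape. From here on $m$ is fixed, $\Lambda\subset S$ is a convex body, $\mathcal P$ is arbitrary, and $p^*$ is the unique minimizer of $J$ on $\Omega$. Conditions (A1) and (A2) hold for suitable $b$ and $\rho$. Constants may now depend on the whole problem.

Let $u=\nabla_\nu I(\nu^*,p^*)$, so that $u\cdot(\nu-\nu^*)\ge0$ on $\Lambda$. Define
$$D=\{a\in\mathbb R^m:\text{ for some }M,\ |a\cdot(\nu-\nu^*)|\le M\,u\cdot(\nu-\nu^*)\text{ for all }\nu\in\Lambda\},\qquad\Gamma=D\cap\mathbb Z^m .$$
The set $D$ is a linear subspace containing $u$. For $k\in\mathbb Z^m$, the number $nk\cdot V^n$ is the sample total of an integer valued statistic. The group $\Gamma$ consists of those statistics whose averages cannot move within $\Lambda$ without a first order cost in entropy.

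Since $\Gamma$ is the intersection of $\mathbb Z^m$ with a subspace, a basis $k_1,\dots,k_j$ of $\Gamma$ extends to a basis $k_1,\dots,k_m$ of $\mathbb Z^m$. The coordinates $(k_1\cdot x,\dots,k_m\cdot x)$ preserve both $\mathbb Z^m$ and volume. In these coordinates let
$$\eta=(\text{counting measure on }\mathbb Z^j)\otimes(\text{Lebesgue measure on }\mathbb R^{m-j}),$$
and let $\eta_n$ be the image of $\eta$ under $x\mapsto x/n$. This measure keeps the totals in $\Gamma$ discrete and makes the remaining coordinates continuous.

For $j<m$, let $\mathcal A$ be the set of vectors $\sum_l a_lk_l$ with $a_1,\dots,a_j$ real and $a_{j+1},\dots,a_m$ integers, not all zero. This set is closed. It is disjoint from $D$, for otherwise $\sum_{l>j}a_lk_l$ would belong to $\Gamma$. For a convex body $W$ put
$$R(W)=\inf_{a\in\mathcal A}\ \max_{z,z'\in W}a\cdot(z-z').$$
The third lemma shows that $\eta$ counts lattice points accurately when $R(W)$ is large.

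**Lemma 3:** *Let $j<m$. Suppose that a convex body $W$ contains a ball of radius $r$ and that $R=R(W)\ge1$. Then every compact convex $K\subset W$ satisfies*
$$|\#(K\cap\mathbb Z^m)-\eta(K)|\le C\operatorname{vol}(W)/R,$$
*where $C$ depends only on $r$ and the basis.*

*Proof.* Work in the coordinates above, adjusting $r$ accordingly, and put $d=m-j$. By John's theorem [23], $W$ lies in a translate of a centered ellipsoid $E$ with $\operatorname{vol}E\le m^m\operatorname{vol}W$. Let $E_0=\{w\in\mathbb R^d:(0,w)\in E\}$, and let $E_1$ be the projection of $E$ on $\mathbb R^j$. Every slice $K_y=\{w:(y,w)\in K\}$ lies in a translate of $E_0$. The support functions satisfy
$$h_{E_0}(k)=\min_{c\in\mathbb R^j}h_E(c,k)\ge R/2\qquad(k\in\mathbb Z^d\setminus\{0\}).$$

Map $E_0$ linearly onto the unit ball. Then $\mathbb Z^d$ becomes a lattice whose nonzero dual vectors have length at least $R/2$. Banaszczyk's theorem [21] states that the covering radius of a $d$-dimensional lattice, times the length of a shortest nonzero dual vector, is at most $d/2$. So the Voronoi cells have radius at most $d/R$.

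The union of the cells centered in a convex set differs from that set only within distance $d/R$ of its boundary. For a convex subset of a unit ball, this neighborhood has volume at most $C_d/R$. Dividing by the volume of a cell gives
$$|\#(K_y\cap\mathbb Z^d)-\operatorname{vol}_dK_y|\le C\operatorname{vol}_d(E_0)/R .$$

If $j=0$ this is the claim. Otherwise $E_1$ contains a ball of radius $r$, so at most $C\operatorname{vol}_jE_1$ points $y\in\mathbb Z^j$ have a nonempty slice. Sum over them, and use that $\operatorname{vol}_dE_0\cdot\operatorname{vol}_jE_1$ is a dimensional constant times $\operatorname{vol}E$. ∎

Lemma 3 will be applied to the convex sets
$$W_n(t,p)=\{n\nu:\ \nu\in\Lambda,\ n(I(\nu,p)-J(p))\le t\}.$$
The next lemma verifies its hypotheses, and explains the definition of $D$.

**Lemma 4:** *There is $r>0$ such that $W_n(1,p)$ contains a ball of radius $r$ for all large $n$ and all $p\in\Omega$. If $j<m$ and $p_n\to p^*$ in $\Omega$, then $R(W_n(1,p_n))\to\infty$.*

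*Proof.* Let $s_0=1/(2\ln b)$. By convexity and $I\le2\ln b$, the set $W_n(1,p)$ contains $n\nu(p)+s_0(\Lambda-\nu(p))$. This proves the first claim.

Suppose the second fails. Along a subsequence there are then $a_n\in\mathcal A$ and $M<\infty$ such that $a_n\cdot(z-z')\le M$ for all $z,z'\in W_n(1,p_n)$. The ball forces $a_n$ to be bounded, so we may assume $a_n\to a\in\mathcal A$.

Fix $\nu\in\Lambda$, and put $\Delta_n=I(\nu,p_n)-J(p_n)$ and $s=1/\max(1,n\Delta_n)$. Both $n\nu(p_n)$ and $n\nu(p_n)+ns(\nu-\nu(p_n))$ lie in $W_n(1,p_n)$. Therefore
$$|a_n\cdot(\nu-\nu(p_n))|\le M\max(1/n,\Delta_n).$$
In the limit, $|a\cdot(\nu-\nu^*)|\le M(I(\nu,p^*)-I^*)$ for every $\nu\in\Lambda$. Apply this to $\nu^*+\varepsilon(\nu-\nu^*)$, divide by $\varepsilon$, and let $\varepsilon\to0$. We obtain $a\in D$, which contradicts $a\in\mathcal A$. ∎

These two lemmas determine the likelihood up to a factor $1+o(1)$. Put $\gamma_n=(2\pi n)^{-m/2}(\prod_{i=0}^m\nu_i^*)^{-1/2}$.

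**Lemma 5:** *For large $n$, $L_n(p)\ge c\,n^{-m/2}e^{-nJ(p)}$ on $\Omega$, with $c>0$. If $p_n\to p^*$ in $\Omega$, then uniformly over closed convex $K$,*
$$\Pr\{V^n\in K\cap\Lambda\mid P=p_n\}=\gamma_n\int_{K\cap\Lambda}e^{-nI(\nu,p_n)}\,\eta_n(d\nu)+o(L_n(p_n)).\tag{6}$$

*Proof.* Use the identity $e^{-v}=\int_0^\infty e^{-t}\mathbf 1\{v\le t\}\,dt$ for $v\ge0$. With Lemma 4 it gives
$$N_n(p):=n^me^{nJ(p)}M_n(p)=\int_0^\infty e^{-t}\operatorname{vol}W_n(t,p)\,dt\ge e^{-1}\operatorname{vol}W_n(1,p)\ge c .$$
By (4), $L_n(p)$ has the same order as $\gamma_ne^{-nJ(p)}N_n(p)$. This proves the first claim.

Now take $p=p_n$, and suppose $j<m$. Put $R_n=R(W_n(1,p_n))$. Apply Lemma 3 to $nK\cap W_n(t,p_n)\subset W_n(\max(t,1),p_n)$ and integrate against $e^{-t}dt$:
$$\Big|\sum_{K\cap\Lambda^n}e^{-n(I-J)}-\int_{K\cap\Lambda}e^{-n(I-J)}d\eta_n\Big|\le\frac C{R_n}\big(\operatorname{vol}W_n(1,p_n)+N_n(p_n)\big)=o(N_n(p_n)).$$
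If $j=m$, the left side is zero.

It remains to replace the prefactor in (2) by $\gamma_n$. On $\|\nu-\nu^*\|_1\le\delta$ the relative error is $O(\delta+1/n)$. On the rest of $\Lambda$, compactness gives $I(\nu,p_n)-J(p_n)\ge c(\delta)>0$ for large $n$. Those $O(n^m)$ terms contribute $o(L_n(p_n))$ by the first claim. Let $n\to\infty$ and then $\delta\to0$. ∎

The second main result follows by integrating against the prior.

**Theorem 2 (Asymptotic Form of the Posterior and the Empirical Distribution):** *Let $\Lambda\subset S$ be a convex body, and let $\mathcal P$ be any prior with compact support $\Omega\subset S$. Suppose that $J$ has a unique minimizer $p^*$ on $\Omega$. Define a probability measure on $\Lambda\times\Omega$ by*
$$\mu_n(d\nu,dp)=Z_n^{-1}\,e^{-nI(\nu,p)}\,\eta_n(d\nu)\,\mathcal P(dp).$$
*Then $\Pr\{V^n\in\Lambda\}\sim\gamma_nZ_n$, and*
$$\sup_{K,B}\big|\Pr\nolimits_n\{V^n\in K,\ P\in B\}-\mu_n(K\times B)\big|\to0,$$
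*where $K$ ranges over closed convex sets and $B$ over Borel sets. Under both laws, the complement of any neighborhood of $(\nu^*,p^*)$ has exponentially small mass.*

*Proof.* For each $\delta>0$, the set $\{J<I^*+\delta\}$ has positive prior mass. So Lemma 5 gives
$$\Pr\{V^n\in\Lambda\}\ge c(\delta)\,n^{-m/2}e^{-n(I^*+\delta)}.$$
Outside a given neighborhood of $(\nu^*,p^*)$ in $\Lambda\times\Omega$ we have $I\ge I^*+2\delta$ for some $\delta>0$. Both $\#\Lambda^n$ and $\eta_n(\Lambda)$ are $O(n^m)$. Hence this region has mass $O(n^me^{-n(I^*+2\delta)})$, both under the unconditional law of $(V^n,P)$ and under $\gamma_nZ_n\mu_n$. This is exponentially small relative to $\Pr\{V^n\in\Lambda\}$.

Fix $\varepsilon>0$. Since (6) holds for every sequence $p_n\to p^*$, there is a neighborhood of $p^*$ on which its error is at most $\varepsilon L_n(p)$, for all large $n$ and all $K$. Integrate over the part of $B$ in this neighborhood, and use the preceding bound on the rest. As $\varepsilon$ is arbitrary,
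$$\sup_{K,B}\big|\Pr\{V^n\in K\cap\Lambda,\,P\in B\}-\gamma_nZ_n\mu_n(K\times B)\big|=o(\Pr\{V^n\in\Lambda\}).$$
Taking $K=\Lambda$ and $B=\Omega$ gives the first claim. Dividing by $\Pr\{V^n\in\Lambda\}$ gives the others. ∎

In view of Lemma 1, Theorem 2 contains Theorems 1 and 2 of [1]. When $\Gamma=\{0\}$, it says that the posterior is asymptotically proportional to $M_n(p)\mathcal P(dp)$, however irregular the convex body $\Lambda$ is. If $I^*>0$ and $\Lambda$ has a single supporting hyperplane at $\nu^*$, then $D=\mathbb Ru$. In that case $\Gamma=\{0\}$ unless the numbers $\ln(\nu_i^*/p_i^*)$ lie in an arithmetic progression.

The last result evaluates $\mu_n$ for regular constraints. It also shows that the discrete part of $\eta_n$ cannot in general be omitted. Call the problem *regular* if the following hold.

1. $\Lambda$ and $\Omega$ are disjoint convex bodies in $S$, and $p^*$ is unique. The prior has a density $\pi$ that is continuous on $\Omega$ and positive at $p^*$.
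2. Near $\nu^*$, $\Lambda=\{f_1\ge0,\dots,f_\alpha\ge0\}$. The $f_l$ are concave and $C^2$, vanish at $\nu^*$, and have linearly independent gradients there. Their Lagrange multipliers are positive, and we scale them so that $\sum_l\nabla f_l(\nu^*)=u$.
3. Near $p^*$, $\Omega$ is described in the same way by $g_1,\dots,g_\beta$, with $\sum_l\nabla g_l(p^*)=\nabla_pI(\nu^*,p^*)$.
4. The form $F(x)+G(y)+Q(x,y)$ is positive definite on $T_\Lambda\times T_\Omega$.

In the last condition, $T_\Lambda$ and $T_\Omega$ are the subspaces orthogonal to the two families of gradients, $F=\sum_lF_l$, $G=\sum_lG_l$, and
$$F_l(x)=-x^{\top}\nabla^2f_l(\nu^*)x,\qquad G_l(y)=-y^{\top}\nabla^2g_l(p^*)y,\qquad Q(x,y)=\sum_{i=0}^m\frac{(x_i-r_iy_i)^2}{\nu_i^*},\qquad r_i=\frac{\nu_i^*}{p_i^*}.$$
Choose vectors $e_l$ dual to the $\nabla f_l(\nu^*)$, and $e_l'$ dual to the $\nabla g_l(p^*)$. Define $x\in T_\Lambda$, $s\in\mathbb R^\alpha$, $y\in T_\Omega$ and $t\in\mathbb R^\beta$ by
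$$V^n=\nu^*+\frac x{\sqrt n}+\frac1n\sum_ls_le_l,\qquad P=p^*+\frac y{\sqrt n}+\frac1n\sum_lt_le_l'.\tag{7}$$
The law of $(y,t)$ under $\Pr_n$ is the rescaled posterior.

**Theorem 3 (Limit Laws):** *Let the problem be regular. In each case below, $(x,y,t)$ converges weakly under $\Pr_n$, and $(y,t)$ converges in total variation. In the limit, the variables $t_l-G_l(y)/2$ are independent standard exponentials, independent of $(x,y)$.*

*(i) Suppose that all $f_l$ are affine, or that the span of the $\nabla f_l(\nu^*)$ contains no nonzero integer vector. Then the full sequence converges, and $(x,y)$ is normal in the limit, with density proportional to $e^{-(F+G+Q)/2}$.*

*(ii) Suppose that $\alpha=\beta=1$, that $F\not\equiv0$ on $T_\Lambda$, and that $u=\lambda k$, where $\lambda>0$ and $k\in\mathbb Z^m$ has greatest common divisor one. Then convergence holds along every subsequence on which $nk\cdot\nu^*\to\theta$ modulo one, and the limit density of $(x,y)$ is proportional to*
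$$h_\theta(x)\,e^{-(G(y)+Q(x,y))/2},\qquad h_\theta(x)=\exp\Big(-\lambda\Big\lceil\theta+\frac{F(x)}{2\lambda}\Big\rceil\Big).$$
*The limit law of $y$ is never normal. The full sequence of rescaled posteriors converges if and only if $k\cdot\nu^*$ is an integer.*

*Proof.* Rectangles in $x$ correspond to convex sets of $\nu$. By Theorem 2 it therefore suffices to prove total variation convergence of $(x,y,t)$ under $\mu_n$.

*The reference measure.* If $a\in D$, then $Mu+a$ is an inner normal to $\Lambda$ at $\nu^*$ for some $M$. By the Lagrange multiplier rule, $D$ lies in the span of the $\nabla f_l(\nu^*)$. So $\Gamma$ is orthogonal to $T_\Lambda$. In the coordinates (7), $\eta_n$ is thus proportional to $dx\,\zeta_n(ds)$. Here $\zeta_n$ is a translate of a fixed Haar measure on a fixed subgroup of $\mathbb R^\alpha$, an invertible linear image of $\mathbb Z^j\times\mathbb R^{\alpha-j}$. If $\Gamma=\{0\}$, it is Lebesgue measure. In case (ii), $\Gamma=\mathbb Zk$ and $\zeta_n$ is counting measure on $\lambda(\mathbb Z-nk\cdot\nu^*)$.

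*Domination.* By Taylor's formula, uniformly for bounded $z=(x,s,y,t)$,
$$nf_l(\nu)\to s_l-\tfrac12F_l(x),\qquad ng_l(p)\to t_l-\tfrac12G_l(y),\qquad n(I-I^*)\to\sum_l s_l+\sum_l t_l+\tfrac12Q .\tag{8}$$
Let $\Psi_n(z)=n(I-I^*)$ when $(\nu,p)\in\Lambda\times\Omega$, and $\Psi_n=\infty$ otherwise. This function is convex and nonnegative. Let $\Psi$ equal the last limit in (8) where all the other limits are nonnegative, and $\infty$ elsewhere. On its domain,
$$\Psi=\sum_l(s_l-\tfrac12F_l)+\sum_l(t_l-\tfrac12G_l)+\tfrac12(F+G+Q),$$
so $\Psi$ has compact sublevel sets. By (8), $z_n\to z$ implies $\liminf\Psi_n(z_n)\ge\Psi(z)$.

Fix $z_0$ at which all the limiting constraints are strict, so that $\Psi_n(z_0)\to\Psi(z_0)$. Choose $R$ with $\Psi>\Psi(z_0)+2$ on the sphere $|z-z_0|=R$. By compactness, $\Psi_n\ge\Psi_n(z_0)+1$ on this sphere for large $n$. Convexity and nonnegativity then give
$$\Psi_n(z)\ge|z-z_0|/R-1\quad\text{for all }z.\tag{9}$$

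*Passage to the limit.* Under $\mu_n$, the density of $(x,y,t)$ is proportional to $\pi(p)\int e^{-\Psi_n}\zeta_n(ds)$. The factor $\pi(p)$ is bounded and tends to $\pi(p^*)$. By (9), the integral has uniformly small tails in $s$ and an integrable majorant in $(x,y,t)$. We claim that for almost every $(x,y,t)$ it equals
$$\mathbf 1\{t_l\ge\tfrac12G_l(y)\ \forall l\}\;e^{-\sum t_l-Q/2}\int_{\{s_l\ge F_l(x)/2\ \forall l\}}e^{-\sum s_l}\,\zeta_n(ds)+o(1).$$
Given (8), only the boundary of the region of integration in $s$ needs attention.

* If $\zeta_n$ is Lebesgue measure, the boundary is null. The last integral equals $e^{-F(x)/2}$.
* If the $f_l$ are affine, then $F=0$ and $nf_l(\nu)=s_l$ exactly, so the boundary does not move. The last integral is independent of $x$ and stays between two positive constants. It cancels on normalization.
* In case (ii), $\theta+F(x)/(2\lambda)\notin\mathbb Z$ for almost every $x$, so the atoms of $\zeta_n$ stay away from the boundary along the subsequence. The last integral is a geometric series tending to $e^{\lambda\theta}h_\theta(x)/(1-e^{-\lambda})$.

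Dominated convergence now gives the stated limits.

*Failure of normality.* In case (ii) the limit density of $y$ is the exponential of a quadratic form, times a constant, times
$$\int_{T_\Lambda}e^{\langle x,y\rangle}\,h_\theta(x)\,e^{-\sum_ix_i^2/(2\nu_i^*)}\,dx,\qquad\langle x,y\rangle=\sum_{i=0}^m\frac{x_iy_i}{p_i^*}.\tag{10}$$
The spaces $T_\Lambda=\{x:\sum_ix_i\ln r_i=0\}$ and $T_\Omega=\{y:\sum_ir_iy_i=0\}$ both have dimension $m-1$. Suppose $x\in T_\Lambda$ pairs to zero with all of $T_\Omega$. Then $x_i/p_i^*=c_1+c_2r_i$ for some constants, and $\sum_ix_i=0$ gives $x=c_2(\nu^*-p^*)$. Since $\sum_i(\nu_i^*-p_i^*)\ln r_i>0$, we get $x=0$. The pairing is therefore nondegenerate.

Consequently (10) is the full Laplace transform of the measure $h_\theta(x)e^{-\sum_i x_i^2/(2\nu_i^*)}dx$. If $y$ were normal, this measure would be a multiple of a normal law. Then $h_\theta$ would equal the exponential of a quadratic polynomial almost everywhere. This is impossible, because $h_\theta$ takes countably many values and is not almost everywhere constant.

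By uniqueness of Laplace transforms, the law of $y$ also determines $h_\theta$ up to a constant factor. The jumps of $h_\theta$ determine $\theta$ modulo one. So the full sequence converges exactly when $nk\cdot\nu^*$ converges modulo one, that is, when $k\cdot\nu^*\in\mathbb Z$. ∎

For regular problems with $\alpha=\beta=1$ and $F\not\equiv0$ on $T_\Lambda$, the two cases are exhaustive. The component $y$ of the posterior is then asymptotically normal if and only if the numbers $\ln r_i$ do not lie in an arithmetic progression.

*Example 3 (two discs).* Let $m=2$, let $\Lambda$ and $\Omega$ be disjoint closed discs in $S$ centered on the line $q_1=q_2$, and take the uniform prior. Neither gradient of $I$ vanishes when $\nu\ne p$, so both components of a minimizing pair are boundary points. Strict convexity of the discs then makes the pair unique, and their curvature makes the problem regular. By symmetry $u$ is a multiple of $(1,1)$. Case (ii) applies, and no subsequential limit of $y$ is normal.

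## 5. Conclusions

On a finite sample space, relative entropy determines the uncertainty in limited information Bayesian inference as well as its limit. Under (A1)–(A3), the distributions in $\Omega$ whose relative entropy to $\Lambda$ is within a constant times $m/n$ of the minimum form a credible set. For fixed $m$, this set has the correct order of width in every direction. Its widths can be computed by convex programming, without summing over empirical distributions.

Finer statements depend on arithmetic. For fixed $m$ and a unique minimizer, the empirical distribution may be treated as continuous except for the integer statistics in $\Gamma$. In regular problems with linear inequality information, the remaining discreteness cancels and the posterior has normal and exponential components. With curved information it can survive in the limit, and a normal approximation then stays wrong however large the sample is.

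We have not obtained a rate for the error in Theorem 2, or limit laws for growing $m$. Minimizers on the boundary of the simplex also lie outside the present results.
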